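# Ordinal min-max partitioning with matroid constraint

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how well a matroid can be partitioned into $m$ independent subsets when only the order of the weights is known. For every matroid that has such a partition, we find one in polynomial time in which, for all $t$, each subset contains $t/m+O((1+t/m)^{5/6})$ of the $t$ heaviest elements. The implied constant is absolute. This single partition is within a constant factor of the min-max optimum for all nonnegative weights in the given order. It is asymptotically optimal, for both the min-max and the max-min objective, when the largest weight is small compared with the average weight of a subset. A version with a weaker exponent holds for any fixed number of orders at once.

**Key words:** Matroid partition, Ordinal algorithm, Equitability, Worst ratio

## INTRODUCTION

Let $M$ be a matroid of rank $r$ on a finite set $E$, and let $w$ be a nonnegative weight function. The min-max partitioning problem with matroid constraint (MMP) asks for a partition of $E$ into $m$ independent subsets whose heaviest member is as light as possible. It contains scheduling on identical machines and the $k$-partitioning problem. Feasibility can be decided by the algorithm of Edmonds (1965).

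Wu and Yao (2008) gave an algorithm for MMP with worst ratio at most $\max\{2-1/m,\ rm/(r+m-1),\ m/2\}$. Its first stage places the $m$ heaviest elements in $m$ different subsets. This property refers only to the order of the weights, and it suggests a question. *Can the even distribution be continued down the whole list, so that one partition is good for all weights in that order?*

An algorithm that sees only the order is called 'ordinal'. Ordinal algorithms achieve the ratio $5/3$ without constraints (Liu *et al*., 1996) and $81/41$ under a cardinality constraint (Epstein *et al*., 2022). In both cases, dealing out the list in rounds of $m$ elements already gives the ratio 2. A theorem of Davies and McDiarmid (1976) makes such a round robin possible for strongly base orderable matroids. For general matroids it can be impossible, although it becomes possible with $2m$ subsets in place of $m$ (Aharoni and Berger, 2006).

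The closest results for general matroids and exactly $m$ subsets concern equitability. Akrami *et al*. (2025) showed that one prescribed set can be split with differences at most 1, and a second, disjoint set simultaneously with differences at most 2. They conjectured bounded errors for any fixed number of disjoint sets, and noted that their method does not appear to give a bound for three. Bérczi *et al*. (2026) balanced one known weight function to within its largest value, which gives the ratio $2-1/m$ for MMP. Oki and Schwarcz (2025) obtained such a balance for matroids representable in characteristic zero. These partitions depend on the numerical weights. Bérczi *et al*. also treated all prefixes of an order, but for a single base whose complement need not be partitionable.

We answer the question for all matroids that admit a feasible partition. We split any number of disjoint sets simultaneously, with an error on the $k$th set that depends only on $k$ and, sublinearly, on the fair share of that set (Theorem 1). This yields an approximate round robin whose error on each prefix is independent of the rank, and hence an ordinal algorithm with constant worst ratio (Theorem 2). Theorem 3 treats several orders.

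The second section describes the algorithm, called 'Algorithm B'. The third section proves that unbalanced partitions admit short improving exchanges and deduces the three theorems.

## PROBLEM DESCRIPTION AND ALGORITHMS

The matroid $M$ is given by an independence oracle, and $n=|E|\ge m\ge2$. A partition $\{I_1,\dots,I_m\}$ of $E$ is *feasible* if all its subsets are independent. **We assume throughout that a feasible partition exists.** Empty subsets are allowed, but Algorithm B produces none.

An order $e_1,\dots,e_n$ of $E$ is given, and $E_t=\{e_1,\dots,e_t\}$. A nonzero weight function is *consistent* if $w(e_1)\ge\dots\ge w(e_n)\ge0$. We want one feasible partition that is good for every consistent $w$. For any function $g$ on elements, $g(X)$ denotes its sum over $X$. We write $x^+=\max\{x,0\}$, and logarithms are to base 2.

**Example 1** The following well-known obstruction rules out an exact round robin. Let $m=2$, let $M$ be the graphic matroid of $K_4$, and list its three perfect matchings one after another. A set with one edge from each matching is a star or a triangle, and the complement of a star is a triangle. So no feasible partition halves both $E_2$ and $E_4$.

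**Example 2** Balancing one consistent weight function is not enough. Take the uniform matroid of rank $m$ on $m^2$ elements and cut the list into $m$ consecutive subsets of size $m$. For weights in $[1,1+1/m]$, the subsets differ in weight by at most $w(e_1)$. For the indicator function of $E_m$, the ratio to the optimum is $m$.

Let $A,B$ be disjoint bases and $V=A\cup B$. A set $U\subseteq V$ is an *exchange* if $A\triangle U$ and $B\triangle U$ are bases. The digraph $D(A,B)$ has vertex set $V$. For $x\in A$ and $y\in B$, it has the arc $x\to y$ if $B-y+x$ is a base, and the arc $y\to x$ if $A-x+y$ is a base. Given real *gains* $g$ on $V$, a directed cycle is *positive* if its vertices have positive total gain.

We use two classical facts.

(F1) For every $X\subseteq A$ there is $Y\subseteq B$ such that $X\cup Y$ is an exchange (Greene, 1973; Woodall, 1974).

(F2) If $X\subseteq A$, $Y\subseteq B$, and the arcs from $X$ to $Y$ contain exactly one perfect matching between these sets, then $B-Y+X$ is a base (Schrijver, 2003, Theorem 39.13).

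The main part of Algorithm B is a short exchange algorithm (SEA). Its input is a partition of $E$ into nonempty *blocks* $S_1,\dots,S_q$. Let $K$ be a large absolute integer constant, fixed in the proof of Theorem 1. Let $u_k$ be the least power of 2 with $u_k\ge\max\{k,(|S_k|/m)^{1/5}\}$, and put

$$\beta_k=\lfloor |S_k|/m\rfloor,\qquad \tau_k=Ku_k^4,\qquad p_k(x)=\max\Big\{-1,\ \min\Big\{1,\frac{x-\beta_k}{\tau_k}\Big\}\Big\}.$$

We regard $p_k(x)$ as the price a subset pays for its $x$th element of $S_k$. For disjoint bases $A,B$ and a positive integer $\ell$, define

$$g_\ell(e)=p_k(|A\cap S_k|-\ell)-p_k(|B\cap S_k|+\ell),\qquad e\in A\cap S_k. \tag{1}$$

For $e\in B\cap S_k$, interchange $A$ and $B$. Then $|g_\ell|\le2$, and $g_\ell$ is nonincreasing in $\ell$.

The sub-algorithm SEA runs as follows.

**Step 0:** Find a feasible partition. Add $mr-n$ dummy elements, and call a set independent if it has at most $r$ elements and its intersection with $E$ is independent in $M$. This is a matroid of rank $r$. Use the dummies to fill each subset up to a base. The dummies, if any, form an extra block $S_{q+1}$, with parameters defined as above.

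**Step 1:** Look for two subsets $A,B$ of the partition, an integer $\ell\le2r$, and a $g_\ell$-positive cycle $\Gamma$ in $D(A,B)$ with at most $\ell$ vertices. If there is none, stop.

**Step 2:** Among the exchanges contained in the vertex set of $\Gamma$, find $U$ maximizing $g_\ell(U)$. Replace $A,B$ by $A\triangle U,B\triangle U$, and go to Step 1.

Algorithm B cuts the list into consecutive blocks with $|S_k|=mk^5$, the last block possibly being shorter. It runs SEA and then the following step.

**Step 3:** While some subset contains at least two elements of $E_m$, choose another subset containing none. Using (F1), exchange one of these elements for a single element of that subset.

The dummies are discarded from the final output of either algorithm.

The next remark is the usual cycle argument of weighted matroid intersection (see Schrijver, 2003, Chapter 41).

**Remark 1** For any gains $g$, the vertex set of a positive cycle $\Gamma$ contains an exchange $U$ with $g(U)>0$.

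**Proof** Among the positive cycles using only vertices of $\Gamma$, take a shortest one $\Gamma'$, with vertex set $U$. Its arcs form a perfect matching $L_1$ from $U\cap A$ to $U\cap B$ and a perfect matching $L_2$ in the other direction.

Suppose that $L_1'\ne L_1$ is another perfect matching from $U\cap A$ to $U\cap B$. In the multigraph $L_1+L_1'+2L_2$, all in-degrees and out-degrees are 2. An arc $x\to y$ of $L_1'\setminus L_1$, with the path of $\Gamma'$ from $y$ to $x$, forms a cycle shorter than $\Gamma'$. Extend this cycle to a decomposition of the multigraph into cycles.

Every vertex lies on exactly two of these cycles. Hence at most one of them covers $U$, and their gains sum to $2g(U)$. So one of the shorter cycles is positive, a contradiction. Thus $L_1$ is unique, and likewise $L_2$. By (F2), $U$ is an exchange. □

**Remark 2** SEA and Algorithm B run in polynomial time.

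**Proof** Consider the total price

$$\Phi=\sum_{i}\sum_k\ \sum_{x=1}^{|I_i\cap S_k|}p_k(x).$$

Carry out Step 2 by moving the elements of $U$ one at a time. Since $|U|\le\ell$ and each $p_k$ is nondecreasing, Eq.(1) shows that moving $e$ lowers $\Phi$ by at least $g_\ell(e)$. So $\Phi$ falls by at least $g_\ell(U)$, which is positive by Remark 1.

Every $\tau_k$ divides $\tau=\max_k\tau_k=O((mr)^4)$, so $\tau\Phi$ is an integer. As $|\Phi|\le mr$, Step 2 is executed $O((mr)^5)$ times.

For Step 1, dynamic programming finds a closed walk of maximum gain among those of length at most $\ell$, and a positive closed walk contains a positive cycle. Step 2 is a weighted matroid intersection problem: the sets $A\triangle U$ are the common bases of the restriction to $V$ and its dual, and we fix the elements outside $\Gamma$. Step 3 makes at most $m-1$ exchanges. □

## ESTIMATION OF THE WORST RATIO FOR ALGORITHM B

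We first find conditions under which $D=D(A,B)$ has a short positive cycle. For $X\subseteq V$, let

$$H(X)=\{y\in V:\ x\to y\to x'\text{ for some }x,x'\in X\},$$

where $x=x'$ is allowed.

**Lemma 1** $|H(X)|\ge|X|$ for every $X\subseteq V$.

**Proof** First let $X\subseteq A$, take $Y$ from (F1), and let $y\in Y$. If no arc led from $X$ to $y$, the base $B-Y+X$ would lie in the closure of $B-y$, which is impossible. Since $A-X+y$ is independent, the circuit in $A+y$ meets $X$, so an arc also leads from $y$ to $X$. Hence $Y\subseteq H(X)$, and $|Y|=|X|$.

The case $X\subseteq B$ is symmetric. In general, $H(X)$ contains the disjoint sets $H(X\cap A)$ and $H(X\cap B)$. □

Given gains $g$ and a threshold $\gamma\ge0$, define the *credit* and the *debit* of an element by

$$\alpha(e)=(g(e)-\gamma)^+,\qquad \delta(e)=(-g(e)-\gamma)^+. \tag{2}$$

Elements with $|g(e)|\le\gamma$ have neither. The next lemma lets us ignore them, however numerous they are. This is why the rank does not enter our bounds.

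**Lemma 2** If $Q\subseteq V$ and $\alpha(Q)>\delta(H(Q))$, then there is a positive cycle with all its vertices in $Q\cup H(Q)$.

**Proof** Suppose that the subgraph induced by $Q\cup H(Q)$ has no positive cycle. Let $\pi(v)$ be the largest gain of a walk in this subgraph ending at $v$, the last vertex not being counted. Then $\pi$ is finite, and $\pi(y)\ge\pi(x)+g(x)$ on each arc $x\to y$ of the subgraph. For real $s$, put

$$X_s=\{x\in Q:\ \pi(x)<s<\pi(x)+g(x)-\gamma\},$$

$$Y_s=\{y\in H(Q):\ \pi(y)+g(y)<s<\pi(y)-\gamma\}.$$

If $x\to y\to x'$ with $x,x'\in X_s$, then

$$\pi(y)\ge\pi(x)+g(x)>s+\gamma,\qquad \pi(y)+g(y)\le\pi(x')<s.$$

Thus $H(X_s)\subseteq Y_s$, and Lemma 1 gives $|X_s|\le|Y_s|$. Integrating over $s$ gives $\alpha(Q)\le\delta(H(Q))$, a contradiction. □

To make the cycle short, we adapt the region-growing method for digraphs (Seymour, 1995; Leighton and Rao, 1999).

**Lemma 3** Let $|g|\le2$, $\gamma\ge0$, $0<\varepsilon\le1$ and $\nu\ge1$, and put $N=\{e\in V:g(e)<-\gamma\}$. Suppose that $R\subseteq V$ satisfies

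$$|R|+|N|\le\nu,\qquad \alpha(R)-\delta(N)\ge\varepsilon\nu.$$

Then $D$ has a positive cycle with at most $300\,\varepsilon^{-2}\log^2(2\nu)$ vertices.

**Proof** Put

$$\Lambda=\log(2\nu),\qquad \eta=\frac{\varepsilon}{2\Lambda},\qquad h=\Big\lceil\frac{3\Lambda}{\eta}\Big\rceil\le\frac{7\Lambda^2}{\varepsilon}.$$

Let $f(z)=z\log(2z)$ and $\alpha'(e)=(g(e)-\gamma-\varepsilon/2)^+$. For $Q\subseteq R$, define

$$Z(Q)=Q\cup(H(Q)\cap N),\qquad F(Q)=\alpha'(Q)-\delta(H(Q)).$$

Call $Q$ *good* if it is nonempty and $F(Q)\ge\eta f(|Z(Q)|)$. The set $R$ is good, since $F(R)\ge\varepsilon\nu/2=\eta f(\nu)$. Choose a smallest good set $Q$, and write $Z=Z(Q)$, $z=|Z|$.

We claim that $\operatorname{dist}(v,v')\le4h$ for all $v,v'\in Q$, where distances are directed and taken in $D$. Suppose this fails for $v,v'$. Then the sets

$$\{e\in Z:\operatorname{dist}(v,e)\le2h\},\qquad\{e\in Z:\operatorname{dist}(e,v')\le2h\}$$

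are disjoint. Reversing all arcs does not change $H$, so we may assume that the first set has at most $z/2$ elements.

Let $W_s=\{e\in Z:\operatorname{dist}(v,e)\le s\}$. We have $|W_0|=1$ and $(1+\eta/3)^h\ge2^{\eta h/3}\ge2\nu$. Hence some odd $s<2h$ satisfies $|W_{s+1}|\le(1+\eta/3)|W_{s-1}|$. Write $b=|W_{s-1}|$ and $\rho=|W_{s+1}|-b$. Then

$$3\rho\le\eta b,\qquad b+\rho\le z/2. \tag{3}$$

Split $Q$ into $Q_1=Q\cap W_s$ and $Q_2=Q\setminus W_s$. They contain $v$ and $v'$, respectively, so both are nonempty and neither is good. An element of $H(Q_1)$ receives an arc from $Q_1$, and an element of $H(Q_2)$ sends an arc to $Q_2$. Therefore

$$Z(Q_1)\subseteq W_{s+1},\qquad Z(Q_2)\subseteq Z\setminus W_{s-1}.$$

In particular, at most $\rho$ elements of $N$ lie in both $H(Q_1)$ and $H(Q_2)$, and each has debit at most 2. Using Eq.(3) and $\eta\log z\le1$, we get

$$\begin{aligned}F(Q)&\le F(Q_1)+F(Q_2)+2\rho\\&<\eta\big[(b+\rho)\log z+(z-b)\log(2z)\big]+2\rho\\&=\eta f(z)-\eta b+\rho(\eta\log z+2)\ \le\ \eta f(z).\end{aligned}$$

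This contradicts the goodness of $Q$ and proves the claim. It follows that all distances between vertices of $Q\cup H(Q)$ are at most $4h+2$.

Now apply Lemma 2 with gains $g-\varepsilon/4$ and threshold $\gamma+\varepsilon/4$. The credits are $\alpha'$, the debits are $\delta$, and $F(Q)>0$. We obtain a cycle $\Gamma$ in $Q\cup H(Q)$ on which $g$ has average greater than $\varepsilon/4$.

Let $\lambda=\lceil8(4h+1)/\varepsilon\rceil$. If $\Gamma$ has more than $\lambda$ vertices, then by averaging some $\lambda$ consecutive vertices have gain greater than $2(4h+1)$. Join the last of them to the first by a shortest path. This adds at most $4h+1$ vertices, each of gain at least $-2$. The resulting closed walk is positive, so it contains a positive cycle. In either case there is a positive cycle with at most $\lambda+4h+1\le300\Lambda^2/\varepsilon^2$ vertices. □

**Theorem 1** There is an absolute constant $K$ such that, for every matroid with a feasible partition and all blocks $S_1,\dots,S_q$, SEA returns a feasible partition with

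$$\Big|\,|I_i\cap S_k|-\frac{|S_k|}{m}\Big|\le17K\max\Big\{k^4,\ \Big(\frac{|S_k|}{m}\Big)^{4/5}\Big\}\quad\text{for all }i,k. \tag{4}$$

**Proof** We work with the dummies present. By the definition of $u_k$, it suffices to show that $\big||I_i\cap S_k|-\beta_k\big|\le\tau_k$ for all $i,k$ when SEA stops. In this proof, the constants in $O(\cdot)$ are absolute and do not depend on $K$.

Suppose the inequality fails in a block $S_j$. Some subset has at most $\beta_j$ elements of $S_j$, and some subset has at least $\beta_j$. So there are two subsets $A,B$ with $p_j(|A\cap S_j|)-p_j(|B\cap S_j|)\ge1$.

For each $k$, let $x_k\ge y_k$ be the sizes of the two sets $A\cap S_k$ and $B\cap S_k$. Call the elements of the larger set *rich* and those of the smaller set *poor*, breaking a tie arbitrarily. Put $\Delta_k=p_k(x_k)-p_k(y_k)\ge0$.

(a) *Choice of a scale.* Let

$$G(\kappa)=\sum_{k:\,\Delta_k\ge\kappa}u_k^4.$$

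This function is bounded, and $G(1)\ge1$. Choose $\kappa\in\{1,1/4,1/16,\dots\}$ maximizing $\kappa^{100}G(\kappa)$. Write $G=G(\kappa)$ and $J=\{k:\Delta_k\ge\kappa/4\}$. Comparing $\kappa$ with $1$ and with $\kappa/4$ gives

$$G\ge1,\qquad\kappa\ge G^{-0.01},\qquad\sum_{k\in J}u_k^4\le4^{100}G. \tag{5}$$

Since $u_k\ge k$, the last sum is at least $|J|^5/5$, so $|J|=O(G^{0.2})$. Hence

$$\sum_{k\in J}u_k^5=O(G^{1.25}),\qquad\sum_{k\in J}u_k\le|J|^{3/4}\Big(\sum_{k\in J}u_k^4\Big)^{1/4}=O(G^{0.4}). \tag{6}$$

Set

$$\ell=\lceil K^{1/2}G^{0.55}\rceil,\qquad T=8\ell/\kappa=O(K^{1/2}G^{0.56}).$$

We shall apply Lemma 3 with $g=g_\ell$ and $\gamma=\kappa/2$. These choices determine $\alpha$, $\delta$ and $N$. Since $p_k$ has Lipschitz constant $1/\tau_k$, an element $e\in V\cap S_k$ satisfies

$$g(e)\ge\Delta_k-\frac{2\ell}{\tau_k}\ \text{ if it is rich},\qquad g(e)\ge-\Delta_k-\frac{2\ell}{\tau_k}\ \text{ if it is poor}. \tag{7}$$

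(b) *Blocks with $\tau_k<T$.* Here $k\le u_k<T^{1/4}$. So there are fewer than $T^{1/4}$ such blocks, and their values $\tau_k$ sum to at most $T^{5/4}$.

If $A$ or $B$ has at least $\beta_k+\tau_k+\ell$ elements of $S_k$, then these elements have nonnegative gain by Eq.(1). As $\beta_k\le u_k^5$, it follows that

$$|N\cap S_k|\le2(\beta_k+\tau_k+\ell)\le6T^{5/4}.$$

Together these blocks contain at most $6T^{3/2}$ elements of $N$, with total debit at most $12T^{3/2}$.

(c) *Blocks with $\tau_k\ge T$.* Here $2\ell/\tau_k\le\kappa/4$. By Eq.(7), such a block misses $N$ if $k\notin J$, and only its poor elements can lie in $N$ if $k\in J$.

Let $k\in J$. Since $\Delta_k>0$, we have $p_k(y_k)<1$. This and the Lipschitz bound give

$$y_k<\beta_k+\tau_k\le2\tau_ku_k,\qquad x_k-y_k\ge\Delta_k\tau_k.$$

Select $\min\{x_k,\ y_k+\tau_k\}$ rich elements from each such block, and let $R$ consist of all selected elements. The block contributes at most $2y_k+\tau_k\le5Ku_k^5$ to $|R|+|N|$.

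Pair each poor element of the block with a different selected element of the block. By Eqs.(2) and (7), the debit in a pair exceeds the credit by at most $4\ell/\tau_k$. The pairs therefore lose at most $8\ell u_k$ in total. If $\Delta_k\ge\kappa$, then at least $\kappa\tau_k$ selected elements remain unpaired, and each has credit at least $\kappa/4$.

(d) *A short positive cycle.* Adding the contributions in (b) and (c), and using Eqs.(5) and (6), we obtain

$$\begin{aligned}\alpha(R)-\delta(N)&\ge\frac{\kappa^2}{4}\big(KG-T^{5/4}\big)-8\ell\sum_{k\in J}u_k-12T^{3/2}\\&\ge\frac14KG^{0.98}-O\big(K^{1/2}G^{0.95}+K^{3/4}G^{0.84}\big).\end{aligned}$$

Since $G\ge1$, this is at least $KG^{0.98}/8$ once $K$ exceeds an absolute constant. Also,

$$|R|+|N|\le5K\sum_{k\in J}u_k^5+6T^{3/2}\le cKG^{1.25}$$

for an absolute constant $c\ge1$ independent of $K$. Lemma 3 applies with $\nu=cKG^{1.25}$ and $\varepsilon=G^{-0.27}/(8c)$. It gives a $g_\ell$-positive cycle whose number of vertices is

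$$\ell'=O\big(G^{0.54}\log^2(2cKG^{1.25})\big)=O(K^{0.1}G^{0.55}).$$

Fix $K$ so large that this also forces $\ell'\le\ell$. Then $g_{\ell'}\ge g_\ell$, so the cycle is $g_{\ell'}$-positive. Moreover $\ell'\le|V|=2r$. Thus Step 1 would not have stopped, a contradiction. □

For a consistent $w$, let $C^{\mathrm B}$ be the weight of the heaviest subset returned by Algorithm B, and let $C^*$ be the optimal value of MMP. Write $w_1=w(e_1)$ and $\mu=w(E)/m$.

**Theorem 2** There is an absolute constant $c_0$ with the following property. For every matroid with a feasible partition and every order, Algorithm B returns a feasible partition in which each subset contains exactly one element of $E_m$, and

$$\Big|\,|I_i\cap E_t|-\frac tm\Big|\le c_0\Big(1+\frac tm\Big)^{5/6}\quad\text{for all }i,t. \tag{8}$$

For every consistent $w$, this same partition satisfies

$$|w(I_i)-\mu|\le c_0\,w_1^{1/6}(w_1+\mu)^{5/6}\quad\text{for all }i, \tag{9}$$

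$$\frac{C^{\mathrm B}}{C^*}\le1+2c_0\Big(\frac{w_1}{C^*}\Big)^{1/6}\le1+2c_0. \tag{10}$$

If $w_1\le\mu$, its lightest subset weighs at least $1-2c_0(w_1/\mu)^{1/6}$ times the max-min optimum.

**Proof** When SEA stops, Eq.(4) bounds the error on $S_k$ by $17Kk^4$ for $k\le q$. Let $e_t\in S_j$. Then $E_t$ lies between $S_1\cup\dots\cup S_{j-1}$ and $S_1\cup\dots\cup S_j$, whose sizes differ by at most $mj^5$. Hence

$$\Big|\,|I_i\cap E_t|-\frac tm\Big|\le j^5+17K\sum_{k\le j}k^4\le(17K+1)j^5.$$

On the other hand, $t/m\ge\sum_{k<j}k^5\ge(j-1)^6/6$. This gives an estimate of the form Eq.(8) before Step 3.

At that point each subset has at most $17K+1$ elements of $S_1=E_m$. It therefore takes part in at most $17K$ single exchanges in Step 3, and each changes its prefix counts by at most 1. This proves Eq.(8). At the end of Step 3 each subset has exactly one element of $E_m$.

Put $a_t=w(e_t)-w(e_{t+1})\ge0$, with $w(e_{n+1})=0$. Then

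$$w(I_i)=\sum_ta_t|I_i\cap E_t|,\qquad\sum_ta_t=w_1,\qquad\sum_ta_t\frac tm=\mu.$$

By Eq.(8) and concavity,

$$|w(I_i)-\mu|\le c_0\sum_ta_t\Big(1+\frac tm\Big)^{5/6}\le c_0w_1\Big(1+\frac\mu{w_1}\Big)^{5/6},$$

which is Eq.(9). Eq.(10) follows because $C^*\ge\max\{w_1,\mu\}$. The last assertion follows because the max-min optimum is at most $\mu$. □

The blocks in Theorem 1 need not come from a single order. This allows several criteria to be balanced together.

**Theorem 3** For each $d\ge1$ there is a constant $c_d$ with the following property. Given a matroid with a feasible partition and $d$ orders of $E$, one can find in polynomial time a feasible partition such that

$$\Big|\,|I_i\cap X|-\frac{|X|}m\Big|\le c_d\Big(1+\frac{|X|}m\Big)^{1-1/(10d+5)}$$

for every $i$ and every prefix $X$ of any of the orders. Its min-max ratio is at most $1+2c_d$ for every weight function consistent with one of the orders.

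**Proof** In this proof the constants may depend on $d$. Put $\omega=10d+5$. If $e$ has position $t$ in the $a$th order, let $l_a(e)=\lceil(t/m)^{1/\omega}\rceil$. Define the *level* of $e$ as $l(e)=\min_al_a(e)$, and its *type* as

$$\big(\min\{l_a(e),\ l(e)^2+1\}\big)_{a=1,\dots,d}.$$

The type determines the level. Take the nonempty type classes as blocks, list them by nondecreasing level, and run SEA.

At most $(j^2+1)^d=O(j^{2d})$ blocks have level at most $j$. They come first in the list, and each has at most $dmj^\omega$ elements. By Eq.(4), each has error $O(j^{8d+4})$. So any union of them has error $O(j^{10d+4})=O(j^{\omega-1})$.

These blocks cover the prefix $X_j=\{e:l_a(e)\le j\}$ of the $a$th order. A block of level at least $\sqrt j$ is either contained in $X_j$ or disjoint from it. The blocks of smaller level have at most $dmj^{\omega/2}$ elements altogether. Thus $X_j$ lies between two unions of the above kind whose sizes differ by at most $dmj^{\omega/2}$. Its error is therefore $O(j^{\omega-1})$.

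Any nonempty prefix $X$ lies between $X_{j-1}$ and $X_j$ for $j=\lceil(|X|/m)^{1/\omega}\rceil$, where $X_0=\varnothing$. This adds at most $j^\omega-(j-1)^\omega=O(j^{\omega-1})$ to the error and proves the prefix bound. The ratio follows as in Theorem 2. □

## CONCLUSION

For every feasible instance of MMP, the order of the weights alone suffices to compute a partition with constant worst ratio. The same partition is asymptotically optimal for the min-max objective as $w_1/\mu\to0$. In that regime it is also asymptotically optimal for the max-min objective raised by Wu and Yao (2008).

Our constants are very large, and for one known weight function the bound of Bérczi *et al*. (2026) is sharper. We do not claim that the exponent $5/6$ is best possible. Example 1 excludes an exact round robin, but we do not know whether the right-hand side of Eq.(8) can be replaced by a constant. Since the error in Eq.(4) grows with $|S_k|/m$, the conjecture of Akrami *et al*. (2025) is not settled here.
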